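# A sharp threshold for bundle methods with linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bundle methods with quadratic subproblems reach accuracy $\varepsilon$ on Lipschitz convex functions on $\mathbb R^n$ in a number of iterations independent of $n$. Many variants use a polyhedral trust region or penalty instead, so that every subproblem is linear. We determine how large such a stabilizer must be. In high dimension, every polyhedral stabilizer of fixed shape described by fewer than $cn\log(c/\varepsilon)$ inequalities can be forced into superpolynomially many consecutive null steps. This holds for every radius rule, line search and LP solver, and auxiliary variables do not help. Conversely, $O(n\log(2/\varepsilon))$ inequalities suffice for the optimal $O(\varepsilon^{-2})$ iterations. For trust regions, the critical number of facets is $(\Theta(1/\varepsilon))^n$. In particular, for every $\sigma>0$ the infinity-norm method needs $2^{n^{1-\sigma}}$ null steps at an accuracy that depends only on $\sigma$.

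## 1 Introduction

The cutting-plane method [10] minimizes a convex function by solving a sequence of linear programs (LPs). It is unstable, and an example of Nemirovski shows that it can take exponentially many steps [8, Chapter XV]. Bundle methods stabilize it with a Euclidean term, at the cost of a quadratic program (QP) in each iteration. They then satisfy dimension-free bounds [11], including the optimal bound $O(\varepsilon^{-2})$ [12, 13].

Many authors have sought the same stability from linear subproblems. The boxstep method [16] and the decomposition method of Linderoth and Wright [14] use a box as trust region. Stabilized column generation uses separable penalties with three or five linear pieces [6, 1]. Frangioni [7] proved convergence for general stabilizing terms, and Noll [18] treated nonsmooth trust-region methods. Liu, Eberhard and Luo [15] asked whether a general-purpose bundle method can dispense with the QP, and developed box-constrained algorithms for convex and prox-regular functions. These works establish convergence. They leave open whether polyhedral stabilization retains the efficiency of Euclidean stabilization.

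We answer this question for the problem
$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x),\qquad f\in\mathcal F_n,$$
where $\mathcal F_n$ consists of the convex, 1-Lipschitz functions with a minimizer in the Euclidean unit ball. The starting point is $0$, and the goal is a point with $f(x)-\min f<\varepsilon$. For fixed $\varepsilon$ and large $n$, the answer is as follows, with $c>0$ an absolute constant.

| Stabilizer | Superpolynomially many iterations for every choice with | $4/\varepsilon^2+1$ iterations for some choice with |
|---|---|---|
| polytope as trust region | at most $(c/\varepsilon)^n$ facets | at most $(9/\varepsilon)^n$ facets |
| any LP-representable term | at most $\frac n5\log(c/\varepsilon)$ inequalities | $O(n\log(2/\varepsilon))$ inequalities |

Boxes and separable penalties with a bounded number of pieces have $O(n)$ inequalities. They therefore fail already at constant accuracy, where a quadratic method needs only a constant number of steps.

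The lower bounds are the main contribution. The upper bounds combine a known level-method argument [12, 3] with the polyhedral approximation of the ball by Ben-Tal and Nemirovski [2]. Those authors also proved that their approximation has optimal size. That fact does not imply our lower bounds, since an efficient stabilizer need not approximate a ball a priori.

The closest earlier lower bounds concern particular unstabilized methods. Nemirovski's example relies on unfavorable choices among many optimal solutions. Conforti, De Santis, Di Summa and Rinaldi [5, Proposition 4.3] force a lexicographic integer cutting-plane method through $2^n-1$ cuts, and we use the binary case of their inequalities. These cuts become shallow as $n$ grows. For the simplex method, Black [4] proved a lower bound of a similarly universal kind, covering the steepest-edge rule in every norm.

Our proof has two ingredients. The first is a lexicographic counter whose cuts have Euclidean depth independent of the dimension. It is built from error-correcting codes, and its first cuts load the encoding circuit into the bundle. The second shows that every stabilizer with few faces has a face wide enough to hold the counter.

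Section 2 defines the methods and collects two tools. Section 3 illustrates the mechanism for the box. The general construction occupies Section 4, and the main theorems are proved in Section 5. Section 6 discusses their scope. One geometric lemma is proved in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm, $B$ is its unit ball, and logarithms have base 2. For a subspace $E$, we write $\pi_E$ for the orthogonal projection and $B_E=B\cap E$. We use the standard fact that the unit sphere of $\mathbb R^j$ has an $\eta$-net with at most $(1+2/\eta)^j$ points.

## 2 Properties of the stabilizer

**Definition 2.1 (stabilizer).** A *stabilizer* is a polyhedral convex function $\psi:\mathbb R^n\to[0,+\infty]$ with $\psi(0)=0$ and $\psi(d)-\|d\|\to+\infty$ as $\|d\|\to\infty$. Its *cells* are the nonempty sets
$$\mathcal C(p)=\arg\min_d\{\psi(d)-\langle p,d\rangle\}=\{d: p\in\partial\psi(d)\},\qquad p\in\mathbb R^n.$$
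Its *size* is the least $M$ such that $\operatorname{epi}\psi$ is a linear image of a polyhedron given by $M$ inequalities, with any number of variables and equations. We call $\psi$ a *trust region* if it is the indicator function of a polytope $K$ with $0\in\operatorname{int}K$.

Distinct cells give distinct faces of $\operatorname{epi}\psi$, whose preimages are distinct faces of the describing polyhedron. Hence a stabilizer of size $M$ has at most $2^M$ cells.

An *oracle* returns $f(y)$ and a subgradient $s(y)\in\partial f(y)$. The *cut* at $y$ is $f(y)+\langle s(y),\cdot-y\rangle$, and the *model* $m$ is the maximum of the stored cuts.

**Definition 2.2 (LP-bundle method).** An *LP-bundle method with stabilizer* $\psi$ starts with center $\bar x=0$ and the cut at $0$. Each iteration has three steps.

1. Choose $\Delta>0$ by any rule, and take any optimal solution $d$ of
$$\min_d\ m(\bar x+d)+\Delta\,\psi(d/\Delta).\tag{1}$$
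2. Call the oracle at one or more points $\bar x+td$ with $t>0$, and store the cuts.
3. Keep the center (a *null step*), or move it to an evaluated point with a smaller value of $f$.

Cuts are retained during null steps.

The growth condition on $\psi$ makes (1) solvable. For a trust region, (1) minimizes $m$ over $\bar x+\Delta K$. Substituting $\frac12\|\cdot\|^2$ for $\psi$ would give the proximal subproblem with stepsize $\Delta$. Up to its first serious step, Algorithm LPBNC of [15] fits Definition 2.2 with $K=[-1,1]^n$, because its convexification parameter stays zero on convex functions.

The first tool is the classical representation of a lexicographic objective by a small perturbation.

**Lemma 1.** *Let $g$ be a polyhedral convex function whose minimizers form a nonempty polytope $Q$, and let $\varphi_1,\dots,\varphi_J$ be linear forms. For all small $\theta>0$, the minimizers of $g+\sum_j\theta^j\varphi_j$ are the points of $Q$ at which $(\varphi_1,\dots,\varphi_J)$ is lexicographically smallest.*

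*Proof.* Hoffman's error bound [9] gives $g\ge\min g+\mu\operatorname{dist}(\cdot,Q)$ for some $\mu>0$. A linear perturbation of norm less than $\mu$ therefore keeps all minimizers in $Q$. For small $\theta$, the perturbation orders the finitely many vertices of $Q$ lexicographically. The two sets in the statement are thus faces of $Q$ with the same vertices. ∎

In particular, every nonempty face of a bounded cell is a cell.

The second tool is a dual form of Szarek's volume-ratio argument [21]. It uses the Blaschke–Santaló inequality [19]: a convex body $A$ with centroid $0$ satisfies $\operatorname{vol}A\cdot\operatorname{vol}A^\circ\le(\operatorname{vol}B)^2$.

**Lemma 2.** *Let $A\subseteq B\subset\mathbb R^n$ be a convex body with centroid $z$ and $\operatorname{vol}A\ge\delta^n\operatorname{vol}B$. In each of the following cases there is a subspace $E\perp z$ with $\pi_EA\supseteq\rho B_E$:*

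*(i) $\rho=\delta/4$ and $\dim E\ge n/\log(20/\delta)-2$;*

*(ii) $\rho=\delta^2/25$ and $\dim E\ge n/2-2$.*

*Proof.* Let $h$ be the support function of $A-z$. It is 2-Lipschitz. For a uniformly random unit vector $\xi$,
$$\mathbb E\,h(\xi)^{-n}=\frac{\operatorname{vol}(A-z)^\circ}{\operatorname{vol}B}\le\delta^{-n},\qquad\text{so}\qquad \mathbb P\{h(\xi)\le2\rho\}\le(2\rho/\delta)^n.$$
Take a $(\rho/2)$-net with at most $(5/\rho)^j$ points on the unit sphere of a $j$-dimensional subspace, and rotate it at random. If $(5/\rho)^j(2\rho/\delta)^n<1$, some rotation gives $h>2\rho$ on the net. Then $h\ge\rho$ on the unit sphere of the rotated subspace $E'$, which means $\pi_{E'}(A-z)\supseteq\rho B_{E'}$. Put $E=E'\cap z^\perp$.

The required inequality holds for every $j<n/\log(20/\delta)$ in case (i), and for $j=\lfloor n/2\rfloor$ in case (ii). ∎

The inclusion $\pi_EA\supseteq\rho B_E$ passes to every subspace of $E$.

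## 3 LP-bundle method: the case of a box

We start with an explicit example at polynomially small accuracy. It permits the deletion of cuts, so it also applies to Algorithm LPBC of [15].

**Proposition 1.** *Let $K=[-1,1]^n$ with $n\ge2$. There are $f\in\mathcal F_n$ with $f(0)-\min f=\Omega(n^{-5/2})$ and an oracle for which the first $2^{n-1}-1$ iterations of every LP-bundle method with trust region $K$ are null steps. This remains true if the method may delete any cut other than the cut at $0$.*

*Proof.* Write $x=(x_0,\dots,x_k)$ with $k=n-1$, and put $v_i=(x_0+x_i)/2$. For nonempty $S\subseteq\{1,\dots,k\}$, let $h_S=(|S|+1)(x_0-\sum_{i\in S}v_i)$, and let $h_\emptyset=0$. For small $\theta>0$, define
$$f(x)=\max\Big\{-\tfrac12,\ -x_0+\sum_{i=1}^k\theta^ix_i+\max_Sh_S(x)\Big\}.$$
This function is $O(n^2)$-Lipschitz and attains its minimum $-\frac12$ at $(1,\dots,1)$. Rescaling gives the stated normalization. At $0$, the oracle returns the piece with $S=\emptyset$.

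While all stored cuts are linear, the radius only rescales the solution, so we take $\Delta=1$. By Lemma 1 the solution has $x_0=1$, and $v$ is the lexicographically smallest point of $[0,1]^k$ with $\sum_{i\in S}v_i\ge1$ for all stored $S\ne\emptyset$. This point is binary: once the earlier coordinates are binary, setting the later ones to $1$ shows that the least feasible $v_i$ is $0$ or $1$.

If $v\ne(1,\dots,1)$, then $f>0$ on the corresponding ray, and the oracle returns the piece with $S=\{i:v_i=0\}$. Every lexicographically larger binary vector satisfies the new inequality. By induction, the solution in iteration $t$ is among the first $t$ binary vectors. ∎

## 4 LP-bundle method: the general case

### 4.1 A counter with deep cuts

**Definition 4.1 (run).** A *run* of length $N$, dimension $D$ and depth $\gamma\in(0,1]$ consists of points $v_t\in\mathbb R^D$ and affine functions $h_t(v)=\alpha_t+\langle g_t,v\rangle$, $1\le t\le N$, with $\|v_t\|,|\alpha_t|,\|g_t\|\le1$, such that:

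- **(R1)** $v_t$ is the lexicographically smallest point of $\{v\ge0: h_j(v)\le0\text{ for all }j<t\}$;
- **(R2)** $h_t(v_t)=\max_{1\le j\le N}h_j(v_t)\ge\gamma$.

We use Spielman's codes [20], padding messages with zeros when necessary. There is an absolute constant $\kappa\in(0,1]$ with the following property. For every $\ell\ge1$, a Boolean circuit of size $O(\ell)$ encodes $\ell$ bits into $O(\ell)$ bits, so that the encodings of distinct messages differ in at least a fraction $\kappa$ of their positions.

**Lemma 3.** *For all integers $L\ge1$ and $q\ge2$, there is a run of length at least $2^{q^L}$, dimension $O(Lq^{L+1})$ and depth $\kappa/(5L)$. The implied constant is absolute.*

*Proof.* Put $k=q^L$. For a binary string $a=(a_0,\dots,a_{k-1})\ne\mathbf 1$, let $i(a)$ be the position of its last zero. The string is determined by $i(a)$ and the bits before that position.

**Step 1: a circuit.** For $0\le i<k$, let $\mathcal I(i)$ consist of the nonempty sets among
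$$\{l:\ q^j\lfloor i/q^j\rfloor\le l<q^{j-1}\lfloor i/q^{j-1}\rfloor\},\qquad j=1,\dots,L.$$
These intervals partition $\{0,\dots,i-1\}$. For fixed $j$, at most $k/q^{j-1}$ intervals occur as $i$ varies, each of length less than $q^j$. All distinct intervals together therefore have length at most $Lkq$. For each such interval $I$, fix a code $e_I:\{0,1\}^I\to\{0,1\}^{n_I}$ as above.

Build a circuit of AND and NOT gates with inputs $x_0,\dots,x_{k-1}$ and the following outputs, each at its own gate:

- $z_i$, which equals $1$ exactly when $x$ has its last zero at position $i$;
- $y_{I,l,\beta}$, for $1\le l\le n_I$ and $\beta\in\{0,1\}$, which is the AND of the two bits
$$\bigvee_{i:\,I\in\mathcal I(i)}z_i\qquad\text{and}\qquad[\,e_I(x_I)_l=\beta\,].$$

The second bit is computed by a subcircuit that reads only $x_I$. The $z_i$ take $O(k)$ gates, the disjunctions take $O(Lk)$, and everything else takes $O(Lkq)$.

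Introduce a nonnegative real variable for each input and gate, and a further variable $o$ that will represent the constant $1$. Let $X$ list these variables in the order $o,x_0,\dots,x_{k-1}$, gates. For a gate $g=g'\wedge g''$, write
$$g\le g',\qquad g\le g'',\qquad g'+g''-o\le g.$$
For $g=\neg g'$, write $g+g'=o$ as two inequalities. This gives homogeneous linear inequalities
$$P_j(X)\le0,\qquad j=1,\dots,J,\qquad J=O(Lkq).\tag{2}$$
When $o=1$ and $X\ge0$, they force every gate with binary inputs to its Boolean value. They also force an AND gate to $0$ whenever one of its inputs is $0$. Let $X(b)$ be the solution with $o=1$ and binary input $x=b$.

For $a\ne\mathbf1$, define the linear form
$$Z_a(X)=z_{i(a)}-\frac1\kappa\sum_{I\in\mathcal I(i(a))}\frac1{n_I}\sum_{l=1}^{n_I}y_{I,\,l,\,1-e_I(a_I)_l}.$$
It has two properties.

- **(Z1)** $Z_a(X(a))=1$, and $Z_a(X(b))\le0$ for binary $b\ne a$.
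- **(Z2)** If $X\ge0$ satisfies (2), $o=1$, and $x_l=a_l$ for all $l<i(a)$, then $Z_a(X)\ge0$.

Under the hypotheses of (Z2), the second input of each $y$ occurring in $Z_a$ is forced to $0$, even if the later inputs $x_l$ are fractional. Hence $Z_a(X)=z_{i(a)}$. This proves (Z2) and the first part of (Z1).

For the second part, either $z_{i(a)}=0$ at $X(b)$, in which case the claim is immediate, or $i(b)=i(a)$. In the latter case $b_I\ne a_I$ for some $I\in\mathcal I(i(a))$. The average of the $y$ variables for that interval is then at least $\kappa$.

**Step 2: the cuts.** Add nonnegative variables $w_0,\dots,w_{J+1}$ and $w_*$. The lexicographic order of all variables is
$$X,\ w_{J+1},\ w_J,\ \dots,\ w_1,\ w_*,\ w_0.$$
Let $0<\eta\le\frac12$ and $P_0=0$. The functions of the run are, in order,
$$\begin{aligned}
H_*&=1-w_*-w_0,\\
H_j&=w_j+\eta\Big(1-o-\sum_{l>j}w_l+P_j(X)\Big)&&(j=0,\dots,J),\\
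H_{J+1}&=w_{J+1}+\eta\Big(1-o+\sum_{l=0}^{J+1}w_l\Big),\\
G_a&=Z_a(X)+\eta\Big(1-\sum_{l:\,a_l=0}x_l\Big)&&(a\ne\mathbf1,\text{ in lexicographic order}).
\end{aligned}$$
The sums do not include $w_*$. The functions $H$ load the inequalities (2), and the functions $G$ do the counting.

**Step 3: loading.** The first point is $0$. There $H_*=1$ and all other functions equal $\eta$.

After $H_*\le0$ is imposed, the smallest point $V_0$ has $w_0=1$ and all other variables zero.

Suppose $H_*,H_0,\dots,H_{j-1}\le0$ have been imposed, where $1\le j\le J+1$. Let $V_j$ have $w_j=w_*=1$ and all other variables zero. It satisfies all these constraints with equality, and we claim it is the smallest feasible point. Once all variables preceding $w_j$ are zero, $H_{j-1}\le0$ forces $w_j\ge1$. Once also $w_j=1$ and $w_l=0$ for $1\le l<j$, the constraint $H_0\le0$ forces $w_0=0$. Then $H_*\le0$ forces $w_*\ge1$. This proves the claim.

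For $0\le j\le J+1$, we have $H_j(V_j)\ge1$. At $V_j$ all earlier functions are nonpositive, and all later ones are at most $2\eta\le1$.

**Step 4: counting.** The constraint $H_{J+1}\le0$ forces $o\ge1$. When $o=1$, it also forces $w_0=\dots=w_{J+1}=0$. The other loading constraints then say exactly that (2) holds and $w_*\ge1$.

Fix $b\ne\mathbf 1$, and suppose that $G_a\le0$ has also been imposed for all $a<b$. Let $V(b)$ have $X=X(b)$, $w_*=1$ and all $w_j=0$. For each $a<b$, some position $l$ has $a_l=0$ and $b_l=1$. Together with (Z1), this shows that $V(b)$ is feasible.

To see that it is the smallest feasible point, take a feasible point with $o=1$ and $x_l=b_l$ for $l<i$. We show that $x_i\ge b_i$. This is clear if $b_i=0$. If $b_i=1$, consider
$$a=(b_0,\dots,b_{i-1},0,1,\dots,1)<b.$$
Then $i(a)=i$, and (Z2) gives $0\ge G_a\ge\eta(1-x_i)$. So the smallest point has $x=b$. Its gates are then forced, and it equals $V(b)$.

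At $V(b)$ we have $G_b=1+\eta$, and every other function is at most $\eta$.

**Step 5: normalization.** We have proved (R1) and (R2) with depth $1$, for at least $2^k$ points in dimension $D=O(Lkq)$. It remains to bound the norms. Positive rescaling of the coordinates preserves both the orthant and the lexicographic order.

Leave the $z$ and $w$ coordinates unchanged. Multiply $y_{I,l,\beta}$ by $n_I^{-1/2}$ and every other coordinate by $D^{-1/2}$. At each point of the run, the contributions to the squared norm are at most $1$ from $z$, $2$ from $w$, $L$ from $y$, and $1$ from the rest. The total is at most $5L$.

In the new coordinates, the gradients at $\eta=0$ have squared norm at most $\max\{2,1+L/\kappa^2\}\le2L/\kappa^2$. Fix $\eta>0$ so small that all gradients have norm at most $2\sqrt L/\kappa$. Finally, divide all coordinates by $\sqrt{5L}$ and multiply all functions by $\kappa/(5L)$. All the bounds of Definition 4.1 now hold. ∎

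### 4.2 Wide faces

**Definition 4.2 (window).** Let $0<r<1$ and $0<\rho\le1$. A *window* of slope $r$ and width $\rho$ for $\psi$ consists of a unit vector $u$, a face $\Phi$ of the polytope $\mathcal C(ru)$, a vector $\nu$, a number $T>0$ and a subspace $E\perp u$, such that:

- **(W1)** $\langle\nu,d\rangle=T$ for $d\in\Phi$, $\ \langle\nu,u\rangle\ge1$, and $\|\nu\|\le1/\rho$;
- **(W2)** $\pi_E\{d\in\Phi:\langle u,d\rangle\le T\}\supseteq\rho T B_E$.

Its *dimension* is $\dim E$.

**Lemma 4.** *Let $0<\delta<1$. A trust region with at most $\delta^{-n}$ facets has, for every slope, a window of width $\delta/4$ and dimension at least $n/\log(20/\delta)-3$.*

*Proof.* The cones over the facets cover $\mathbb R^n$. For some facet $\Phi$, the body $A=B\cap\operatorname{cone}\Phi$ therefore has volume at least $\delta^n\operatorname{vol}B$. Let $u=\nu$ be the outer unit normal of $\Phi$, and let $T$ be the value of $\langle u,\cdot\rangle$ on $\Phi$. Then $\Phi=\mathcal C(ru)$ and (W1) holds.

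Apply Lemma 2(i) to $A$, and intersect the resulting subspace with $u^\perp$ to obtain $E$. The ray through the centroid of $A$ meets $\Phi$ in a point $d_0$, and $\pi_Ed_0=0$. For $a\in A$, we can write $Ta=\mu d$ with $d\in\Phi$ and $\mu\in[0,1]$. The point $\mu d+(1-\mu)d_0\in\Phi$ projects to $T\pi_Ea$. This gives (W2). ∎

For a penalty, a wide cell may extend far in the radial direction, and we must pass to a suitable face. The proof is in the Appendix.

**Lemma 5.** *Let $n\ge24$ and $r,\delta\in(0,1)$. Suppose that $\psi$ has at most $\delta^{-n}$ cells and that $\partial\psi(0)$ contains no vector of norm $r$. Then $\psi$ has a window of slope $r$, width $\delta^5/9600$ and dimension at least $n/(3\log(20/\delta^3))-2$.*

### 4.3 The hard function

**Lemma 6.** *Suppose there is a run of length $N$, dimension $D$ and depth $\gamma$. Suppose $\psi$ has a window of slope $r=4\varepsilon$, width $\rho$ and dimension at least $3D+4$, where $0<\varepsilon\le\rho\gamma/64$. Then there are a polyhedral $f\in\mathcal F_n$, with $f(0)=0$ and $\min f=-\varepsilon$, and an oracle with the following property. In the first $N$ iterations of any LP-bundle method with stabilizer $\psi$, subproblem (1) has a unique solution and $f>0$ at every trial point.*

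*Proof.* Replacing $\psi$ by $\psi(T\,\cdot)/T$ only reparametrizes $\Delta$, so we assume $T=1$. Replacing $E$ by $E\cap\nu^\perp$, we assume $E\perp\nu$ and $\dim E\ge3D+3$. Put $\Phi'=\{d\in\Phi:\langle u,d\rangle\le1\}$.

**Step 1: coordinates.** We choose orthonormal vectors $e_0,\dots,e_D\in E$ successively, as in a resisting-oracle argument [17]. Start with $E_0=E$. Suppose we have $e_0,\dots,e_{i-1}$ and a subspace $E_i\subseteq E$ orthogonal to them. For $\Psi\in\{\Phi,\Phi'\}$, let
$$\Psi_i=\{d\in\Psi:\langle e_j,d\rangle=0\text{ for }j<i\}.$$
By (W2), both polytopes $\pi_{E_i}\Psi_i$ contain $\rho B_{E_i}$. Choose a unit vector $e_i\in E_i$ such that $\langle e_i,\cdot\rangle$ has a unique minimizer on each of them. Let $E_{i+1}$ be the orthogonal complement, within $E_i$, of $e_i$ and these two minimizers.

Each step costs at most three dimensions, so the construction can be completed. For either choice of $\Psi$, every minimizer $d$ of $\langle e_i,\cdot\rangle$ on $\Psi_i$ satisfies
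$$\langle e_i,d\rangle\le-\rho,\qquad\langle e_j,d\rangle=0\quad(j\ne i).\tag{3}$$

**Step 2: the function.** Let $\mathcal H$ be the ordered list of linear forms $0,\ell_*,\ell_0,\dots,\ell_D,\hat h_1,\dots,\hat h_N$, where
$$\ell_*(x)=2r\langle u-\nu,x\rangle,\qquad\ell_i(x)=-\tfrac34\langle e_i,x\rangle,$$
$$\hat h_t(x)=\tfrac14\Big(\rho\alpha_t\langle\nu,x\rangle+\sum_{i=1}^D(g_t)_i\langle e_i,x\rangle-\langle e_0,x\rangle\Big).$$
Let $\varphi$ be a linear form whose set of minimizers on $\mathcal C(ru)$ is $\Phi$. Let $\omega$ be the perturbation of Lemma 1 for the list
$$\varphi,\ \langle e_0,\cdot\rangle,\ \dots,\ \langle e_D,\cdot\rangle,\ \langle u,\cdot\rangle,\ x_1,\ \dots,\ x_n,\tag{4}$$
with $\theta$ small enough that $\|\omega\|\le\varepsilon$. We will decrease $\theta$ finitely many more times. Define
$$F(x)=-r\langle u,x\rangle+\max_{h\in\mathcal H}h(x),\qquad f=\max\{-\varepsilon,\ F+\omega\}.$$
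Where $f>-\varepsilon$, the oracle returns the gradient corresponding to the first maximal member of $\mathcal H$. Elsewhere it returns $0$. The cut at the origin thus corresponds to $h=0$.

Since $r\le\rho/16$ and $\rho\|\nu\|\le1$, every member of $\mathcal H$ has norm at most $3/4$. Hence $f$ is 1-Lipschitz.

At $x^*=(u+e_0)/2\in B$, we have $\ell_i(x^*)\le0$, and (W1) gives
$$\ell_*(x^*)=r(1-\langle\nu,u\rangle)\le0,\qquad\hat h_t(x^*)=\tfrac18(\rho\alpha_t\langle\nu,u\rangle-1)\le0.$$
Thus $F(x^*)=-2\varepsilon$ and $f(x^*)=-\varepsilon=\min f$.

**Step 3: the subproblems.** Suppose the center is $0$ and the stored cuts correspond to a subfamily $\mathcal G\subseteq\mathcal H$ containing $0$. The model is positively homogeneous, so the solutions of (1) are $\Delta$ times those for $\Delta=1$. We therefore take $\Delta=1$.

Without $\omega$, the objective of (1) is $\psi-r\langle u,\cdot\rangle+\max_{h\in\mathcal G}h$, and its last term is nonnegative. Provided that
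$$Q(\mathcal G)=\{d\in\Phi:h(d)\le0\text{ for all }h\in\mathcal G\}$$
is nonempty, the minimizers are the points of $\mathcal C(ru)$ where this last term vanishes. By Lemma 1, for small $\theta$ the unique solution of (1) is the point $d(\mathcal G)$ of $Q(\mathcal G)$ that minimizes (4) lexicographically. There are finitely many such points, and they do not depend on $\theta$.

We will show that $F(d(\mathcal G))>0$ for every family that occurs. For small $\theta$, it follows that $f>0$ on the whole open ray through $d(\mathcal G)$ and that the oracle returns the same cut everywhere on it. The center therefore stays at $0$, whatever the radius and line search.

**Step 4: obtaining the orthant.** Suppose $\mathcal G$ consists of $0,\ell_0,\dots,\ell_{i-1}$ and possibly $\ell_*$, where $0\le i\le D$. On $\Phi$ we have $\ell_*(d)=2r(\langle u,d\rangle-1)$. Put $\Psi=\Phi'$ if $\ell_*\in\mathcal G$, and $\Psi=\Phi$ otherwise. Then
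$$Q(\mathcal G)=\{d\in\Psi:\langle e_j,d\rangle\ge0\text{ for }j<i\}\supseteq\Psi_i\ne\emptyset.$$
Hence $d=d(\mathcal G)$ minimizes $\langle e_i,\cdot\rangle$ on $\Psi_i$. By (3), with $\zeta=-\langle e_i,d\rangle\ge\rho$,
$$\ell_i(d)=\tfrac34\zeta,\qquad\ell_j(d)=0\ \ (j\ne i),\qquad\hat h_t(d)\le\tfrac14(\rho+\zeta)\le\tfrac12\zeta.$$
The first maximal form is therefore $\ell_i$ or $\ell_*$. It can be $\ell_*$ only if $\ell_*\notin\mathcal G$.

If $\langle u,d\rangle\le2$, then $F(d)\ge\frac34\rho-2r>0$. Otherwise, using $\ell_*$, we get $F(d)\ge r(\langle u,d\rangle-2)>0$. After $D+1$ or $D+2$ null steps, the stored forms are thus $0,\ell_0,\dots,\ell_D$ and possibly $\ell_*$.

**Step 5: following the run.** Suppose $\mathcal G$ consists of these forms together with $\hat h_1,\dots,\hat h_{t-1}$, where $t\le N$. Put $v(d)=\rho^{-1}(\langle e_i,d\rangle)_{i=1}^D$. For $d\in\Phi$ with $\langle e_0,d\rangle=0$, we have
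$$\hat h_j(d)=\tfrac\rho4\,h_j(v(d))\qquad(1\le j\le N).\tag{5}$$
By (W2), some $d'\in\Phi'$ has $\langle e_0,d'\rangle=0$ and $v(d')=v_t$. By (R1) and (5), this point lies in $Q(\mathcal G)$.

On $Q(\mathcal G)$ we have $\langle e_0,\cdot\rangle\ge0$ and $v\ge0$. Minimizing in the order (4) and comparing with $d'$, we find successively that $d=d(\mathcal G)$ satisfies
$$\langle e_0,d\rangle=0,\qquad v(d)=v_t,\qquad\langle u,d\rangle\le1,$$
where the second equality uses (R1) and (5).

Every form preceding $\hat h_t$ in $\mathcal H$ is nonpositive at $d$. By (R2) and (5), the first maximal form is $\hat h_t$, and $F(d)\ge\rho\gamma/4-r>0$. Induction on $t$ completes the proof. ∎

## 5 Complexity analysis

**Theorem 1.** *There are absolute constants $c\in(0,1)$ and $C$ with the following property. Let $L\ge1$ and $q\ge2$ be integers, let $\delta\in(0,1)$, and let*
$$n\ge C\,L\,q^{L+1}\log(2/\delta).$$
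*Let $\psi$ be a stabilizer on $\mathbb R^n$, and assume one of the following:*

*(i) $\psi$ is a trust region with at most $\delta^{-n}$ facets, and $0<\varepsilon\le c\delta/L$;*

*(ii) $\psi$ has at most $\delta^{-n}$ cells, and $0<\varepsilon\le c\delta^5/L$.*

*Then there are a polyhedral $f\in\mathcal F_n$ with $f(0)-\min f=\varepsilon$ and an oracle such that no LP-bundle method with stabilizer $\psi$ evaluates a point with $f(x)<f(0)$ in its first $2^{q^L}$ iterations.*

*Proof.* Put $r=4\varepsilon$, and take $c<1/4$. Suppose first that some $p\in\partial\psi(0)$ has norm $r$. Take $f(x)=\max\{-\varepsilon,-\langle p,x\rangle/2\}$, which belongs to $\mathcal F_n$. Since $\psi(d)\ge\max\{0,\langle p,d\rangle\}$, the objective of the first subproblem is at least $|\langle p,d\rangle|/2$. It vanishes at $d=0$, so every solution has $\langle p,d\rangle=0$. The oracle returns the same value and the same cut forever.

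Otherwise, take the run of Lemma 3. Take the window of Lemma 4 in case (i), or that of Lemma 5 in case (ii). For $C$ large, the window has dimension at least $3D+4$. For $c$ small, $\varepsilon\le\rho\gamma/64$. Lemma 6 now applies. ∎

*Remark.* Case (i) uses only that each trial direction minimizes the model over some dilate of $K$. It therefore also covers penalties that are nondecreasing functions of the gauge of $K$, such as $\mu\|d\|_1$ or $\mu\|d\|_\infty$, even when the function changes in every iteration. It likewise covers level methods that project the center in this gauge.

**Corollary 1.** *For every $\sigma>0$ and $A\ge1$ there is $\varepsilon>0$ such that, for all large $n$, every stabilizer of size at most $An$ can be forced to make $2^{n^{1-\sigma}}$ consecutive null steps at a center with optimality gap $\varepsilon$.*

*Proof.* In Theorem 1(ii), take $\delta=2^{-A}$, fix $L>1/\sigma$, and let $q$ be as large as permitted. Then $q^L$ has order $n^{L/(L+1)}$, which exceeds $n^{1-\sigma}$ for large $n$. ∎

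This applies to the box, the $\ell_1$ ball, and every separable stabilizer with a bounded number of pieces per coordinate.

For the converse we use the theorem of Ben-Tal and Nemirovski [2]. For every $\tau\in(0,1]$, there is a polytope $K$ with $B\subseteq K\subseteq(1+\tau)B$ that is a projection of a polyhedron with $O(n\log(2/\tau))$ variables and inequalities.

**Theorem 2.** *Let $0<\varepsilon\le1$, and let $K$ be a polytope with $B\subseteq K\subseteq(1+\varepsilon^2/24)B$. Some LP-bundle method with trust region $K$ finds, for every $f\in\mathcal F_n$ and every oracle, a point with $f(x)-\min f<\varepsilon$ within $4/\varepsilon^2+1$ iterations. There is such a $K$ with at most $(9/\varepsilon)^n$ facets, and there is one of size $O(n\log(2/\varepsilon))$.*

*Proof.* Keep the center at $0$. In iteration $t$, let $m_t$ be the model, let $f_t$ be the best value found so far, and put
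$$Q_t=\{x:m_t(x)\le f_t-\varepsilon\}.$$
These sets are nested and do not contain $0$. Stop if $Q_t\cap K=\emptyset$. In that case a minimizer $x^*\in B$ satisfies $f(x^*)\ge m_t(x^*)>f_t-\varepsilon$, as required.

Otherwise, let $\Delta_t\in(0,1]$ be the least radius for which $\Delta_tK$ meets $Q_t$. Evaluate $f$ at a minimizer $x_t$ of $m_t$ over $\Delta_tK$. One LP provides both $\Delta_t$ and such a point. We have $x_t\in Q_t$ and $\|x_t\|\le(1+\tau)\Delta_t$, where $\tau=\varepsilon^2/24$. Since $B\subseteq K$, every point of $Q_t$ has norm at least $\Delta_t$.

If iteration $t+1$ takes place, then
$$f(x_t)+\langle s(x_t),x_{t+1}-x_t\rangle\le f_{t+1}-\varepsilon\le f(x_t)-\varepsilon,$$
so $\|x_{t+1}-x_t\|\ge\varepsilon$. The midpoint of $x_t$ and $x_{t+1}$ lies in $Q_t$. The parallelogram identity gives
$$\Delta_t^2\le\frac{\|x_t\|^2+\|x_{t+1}\|^2}2-\frac{\varepsilon^2}4\le\frac{\Delta_t^2+\Delta_{t+1}^2}2+3\tau-\frac{\varepsilon^2}4.$$
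Thus $\Delta_{t+1}^2\ge\Delta_t^2+\varepsilon^2/4$, which proves the iteration bound.

For the facet count, take $K=\{x:\langle\xi,x\rangle\le1\text{ for all }\xi\in\mathcal N\}$, where $\mathcal N$ is an $(\varepsilon/4)$-net of the sphere with at most $(9/\varepsilon)^n$ points. Then $B\subseteq K\subseteq(1-\varepsilon^2/32)^{-1}B\subseteq(1+\tau)B$. The size bound follows from [2]. ∎

The following necessary conditions match Theorem 2.

**Corollary 2.** *There is an absolute constant $C'$ such that the following holds. Let $0<\varepsilon<c$, $N\ge4$ and $n\ge C'(\log N)^2\log(2/\varepsilon)$. Suppose some LP-bundle method with stabilizer $\psi$ finds a point with $f(x)-\min f<\varepsilon$ within $N$ iterations, for every $f\in\mathcal F_n$ and every oracle. Then*
$$\operatorname{size}\psi>\frac n5\log\frac c\varepsilon.$$
*If $\psi$ is a trust region, it has more than $(c/\varepsilon)^n$ facets.*

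*Proof.* If either conclusion fails, apply Theorem 1 with $L=1$ and $q=\lceil\log N\rceil$. For the size bound, use case (ii) with $\delta=(\varepsilon/c)^{1/5}$, recalling that there are at most $2^{\operatorname{size}\psi}$ cells. For the facet bound, use case (i) with $\delta=\varepsilon/c$. ∎

## 6 Concluding remarks

In high dimension, a polyhedral stabilizer of fixed shape can replace the quadratic one at a price of $\Theta(n\log(1/\varepsilon))$ inequalities. Below this threshold, even an iteration bound polynomial in $n$ is impossible. Since convex functions are prox-regular, the obstruction also applies to nonconvex extensions such as Algorithm LPBNC of [15].

For the box, the exponent $1-\sigma$ in Corollary 1 is nearly optimal. The radius rule of Theorem 2 produces points of $[-1,1]^n$ that are pairwise at least $\varepsilon$ apart. It therefore stops within $(1+2\sqrt n/\varepsilon)^n$ iterations, which is $2^{O(n\log n)}$ for fixed $\varepsilon$. We have not proved a lower bound of $2^{\Omega(n)}$ at constant accuracy, and we do not claim that the power $5$ in Theorem 1(ii) is optimal.

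These are worst-case results in exact arithmetic, and the hard function depends on $\psi$. Theorem 1 does not cover random stabilizers, changes of shape during null steps, or the deletion and aggregation of cuts during null steps. Some restriction on shape is unavoidable, since a method that redesigns its feasible region in every iteration can reproduce the quadratic step.

## References

1. H. Ben Amor, J. Desrosiers, A. Frangioni. On the choice of explicit stabilizing terms in column generation. *Discrete Appl. Math.* 157 (2009).
2. A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26 (2001).
3. A. Ben-Tal, A. Nemirovski. Non-Euclidean restricted memory level method for large-scale convex optimization. *Math. Program.* 102 (2005).
4. A. E. Black. Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886.
5. M. Conforti, M. De Santis, M. Di Summa, F. Rinaldi. Scanning integer points with lex-inequalities: a finite cutting plane algorithm for integer programming with linear objective. arXiv:1811.02345.
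6. O. du Merle, D. Villeneuve, J. Desrosiers, P. Hansen. Stabilized column generation. *Discrete Math.* 194 (1999).
7. A. Frangioni. Generalized bundle methods. *SIAM J. Optim.* 13 (2002).
8. J.-B. Hiriart-Urruty, C. Lemaréchal. *Convex Analysis and Minimization Algorithms II.* Springer, 1993.
9. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952).
10. J. E. Kelley. The cutting-plane method for solving convex programs. *J. SIAM* 8 (1960).
11. K. C. Kiwiel. Efficiency of proximal bundle methods. *J. Optim. Theory Appl.* 104 (2000).
12. C. Lemaréchal, A. Nemirovskii, Yu. Nesterov. New variants of bundle methods. *Math. Program.* 69 (1995).
13. J. Liang, R. D. C. Monteiro. A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes. arXiv:2003.11457.
14. J. Linderoth, S. Wright. Decomposition algorithms for stochastic programming on a computational grid. *Comput. Optim. Appl.* 24 (2003).
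15. S. Liu, A. Eberhard, Y. Luo. A version of bundle method with linear programming. arXiv:1502.01787.
16. R. E. Marsten, W. W. Hogan, J. W. Blankenship. The boxstep method for large-scale optimization. *Oper. Res.* 23 (1975).
17. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
18. D. Noll. Cutting plane oracles for non-smooth trust-regions. arXiv:1905.06797.
19. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
20. D. A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inform. Theory* 42 (1996).
21. S. J. Szarek. On Kashin's almost Euclidean orthogonal decomposition of $\ell_1^n$. *Bull. Acad. Polon. Sci.* 26 (1978).

## A Appendix

### A.1 Proof of Lemma 5

**Step 1: a cell with a large cone.** Fix a unit vector $\xi$, and consider the numbers $t\ge0$ for which $\partial\psi(t\xi)$ meets $rB$. This set contains $0$ and is closed. It is also bounded, because its members satisfy $\psi(t\xi)\le rt$. Let $t$ be its largest element.

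Suppose $\partial\psi(t\xi)\subseteq\operatorname{int}(rB)$. A nonempty bounded subdifferential implies $t\xi\in\operatorname{int}\operatorname{dom}\psi$. By polyhedrality, the subdifferentials at nearby points are nonempty subsets of $\partial\psi(t\xi)$. This contradicts the maximality of $t$. Hence the convex set $\partial\psi(t\xi)$ contains a vector of norm exactly $r$, and our hypothesis gives $t>0$.

The cones over the cells $\mathcal C(ru)$ with $\|u\|=1$ therefore cover $\mathbb R^n$. For one such cell $\mathcal C=\mathcal C(ru)$, the body $A=B\cap\operatorname{cone}\mathcal C$ has volume at least $\delta^n\operatorname{vol}B$. Since $0\notin\mathcal C$, the function $\psi-r\langle u,\cdot\rangle$ is negative on $\mathcal C$. In particular, $\langle u,\cdot\rangle>0$ there.

**Step 2: a wide projection at one scale.** On $\operatorname{cone}\mathcal C$, the function $\beta(a)=\max\{b\ge0:a\in b\,\mathcal C\}$ is nonnegative and concave. Let $z$ be the centroid of $A$, and put $s=1/(2\beta(z))$. By Jensen's inequality, the mean of $\beta$ on $A$ is at most $\beta(z)$. By Markov's inequality, $s\beta\le1$ on at least half of $A$. The convex body
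$$A'=\{a\in A: sa\in\operatorname{conv}(\{0\}\cup\mathcal C)\}$$
thus has volume at least $(\delta/2)^n\operatorname{vol}B$.

Apply Lemma 2(ii) to $A'$, and intersect the resulting subspace with $z^\perp\cap u^\perp$. We obtain a subspace $W$ with
$$\dim W\ge n/2-4\ge n/3,\qquad\pi_WA'\supseteq\rho_1B_W,\qquad\rho_1=\delta^2/100.$$
The point $d_0=2sz$ belongs to $\mathcal C$, and $\pi_Wd_0=0$. For $a\in A'$, write $sa=\mu d$ with $d\in\mathcal C$ and $\mu\in[0,1]$. Then $sa+(1-\mu)d_0$ lies in $\mathcal C$, has norm at most $3s$, and projects to $s\pi_Wa$. Consequently, the polyhedral convex function
$$\Gamma(v)=\min\{\langle u,d\rangle:d\in\mathcal C,\ \pi_Wd=v\},\qquad v\in W,$$
is at most $3s$ on $s\rho_1B_W$.

Put $\Gamma_0=\Gamma(0)\in(0,2s]$ and $R=\rho_1\Gamma_0/3$. Shrinking that ball by the factor $\Gamma_0/(3s)$ and using convexity, we get
$$\Gamma\le2\Gamma_0\quad\text{on }RB_W.\tag{6}$$

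**Step 3: the face.** Let $\alpha+\langle g,\cdot\rangle$, with $g\in W$, be an affine piece of $\Gamma$ whose region is full-dimensional in $W$. Then $\langle u-g,d\rangle\ge\alpha$ on $\mathcal C$. The region is the projection of the face
$$\Phi=\{d\in\mathcal C:\langle u-g,d\rangle=\alpha\}.$$
Such faces are cells, so there are at most $\delta^{-n}$ regions. Choose one whose intersection $A''$ with $(R/4)B_W$ occupies a fraction at least $\delta^n\ge(\delta^3)^{\dim W}$ of that ball.

Take $v\in A''$. Convexity and (6) give
$$\Gamma_0\le\tfrac45\Gamma(v)+\tfrac15\Gamma(-4v)\le\tfrac45\Gamma(v)+\tfrac25\Gamma_0,$$
so $\Gamma(v)\ge\frac34\Gamma_0$. The affine piece agrees with $\Gamma$ at $v$ and minorizes it everywhere. Therefore
$$\alpha+\tfrac14R\|g\|\ge\tfrac34\Gamma_0,\qquad\alpha+R\|g\|\le2\Gamma_0.$$
It follows that $\alpha\ge\Gamma_0/3$ and $\|g\|\le6/\rho_1$. Evaluating the piece at $0$ also gives $\alpha\le\Gamma_0$.

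Set
$$T=2\Gamma_0,\qquad\nu=\frac T\alpha(u-g),\qquad\rho=\frac{\delta^3\rho_1}{96}=\frac{\delta^5}{9600}.$$
Then $\langle\nu,\cdot\rangle=T$ on $\Phi$ and $\langle\nu,u\rangle=T/\alpha\ge2$. Moreover, $\|\nu\|\le6(1+6/\rho_1)\le1/\rho$. This proves (W1).

Finally, apply Lemma 2(i) within $W$ to $(4/R)A''$. It gives a subspace $E\subseteq W$ of dimension at least $n/(3\log(20/\delta^3))-2$ with
$$\pi_EA''\supseteq\frac{\delta^3R}{16}B_E=\rho TB_E.$$
Each $v\in A''$ equals $\pi_Wd$ for some $d\in\Phi$, and $\langle u,d\rangle=\Gamma(v)\le T$ by (6). This proves (W2). ∎
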